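\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\eps}{\varepsilon}
\newcommand{\tx}{\tilde x}
\newcommand{\cB}{\mathcal B}
\newcommand{\cA}{\mathcal A}
\newcommand{\cG}{\mathcal G}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\erf}{erf}
\DeclareMathOperator{\Cut}{Cut}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Ent}{Ent}

\begin{document}

\title{How the Kernel Finds the Clusters: Block Structure in Two-Layer Sigmoid Contrastive Learning with Gaussian Augmentations}
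\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Calder and Lee observed that the neural tangent kernel becomes block structured during contrastive training, and asked why. We prove that this happens for two-layer sigmoid networks of any fixed width, with scalar output and no biases, trained by gradient flow on their loss with Gaussian noise augmentations and a small output scale $\eps$. For centrally symmetric data with nondegenerate covariance and bounded fourth moments, the kernel becomes a two-block kernel outside a thin layer around a hyperplane. The hyperplane is an approximate critical point of the cut of the augmentation graph. This holds with high probability from a small initialization in any dimension, and from a standard initialization for whitened, norm-concentrated data in high dimension. For a class of models with one hidden clustered direction, which includes all whitened balanced mixtures of two Gaussians with a common covariance, the blocks are the true classes. In large dimension $D$ it suffices to have of order $D^4\log D$ unlabeled samples and $\eps$ of order $D^{-2}$, although neither the covariance nor the augmentations carry information about the classes. Three negative results locate the cause of this success. For the error function activation, the linear dynamics with the initial kernel never find the classes. For a single neuron, training without augmentations misses them while the features are small, unless $\eps$ is exponentially small in $D$. For a single neuron and weak noise, the near-minimizers of the loss on a Gaussian mixture ignore them.
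\end{abstract}

\section{Introduction}

Contrastive learning builds a representation of unlabeled data by asking that two augmented views of one sample have similar features, and that views of different samples do not \cite{oord,simclr}. The resulting features often sort the data into classes that the method was never shown. Most explanations of this fact describe minimizers of the loss. They relate the minimizers to the spectrum of an augmentation graph \cite{haochen} or, when that graph says too little \cite{saunshi}, to the limited capacity of the function class \cite{haochenma,parulekar}.

Calder and Lee \cite{CL} proposed that the explanation lies in the training dynamics. They study a scalar contrastive loss at small feature scale, and argue that two classes separate once the neural tangent kernel \cite{jacot} is sufficiently aligned with them. In their experiments, a kernel with no visible structure at initialization develops one block for each class. Their analysis takes the alignment as a hypothesis, and they identify its origin as the main problem left open:
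\begin{quote}
\emph{why should training without labels make the kernel block structured, and why should the blocks be the classes?}
\end{quote}

We answer both parts for two-layer sigmoid networks with scalar output and no biases, centrally symmetric data, and augmentation by Gaussian noise. Both layers are trained on the exact loss. The width is arbitrary but fixed, and the output is multiplied by a small factor $\eps$, which is the opposite of the lazy scaling \cite{lazy}.

The mechanism has three parts. First, the output weights grow exponentially, and the hidden weights grow like their square root. Each neuron therefore becomes a sign function, and its direction moves faster and faster. Second, the neurons synchronize, so that they all become the \emph{same} sign function $v$, and the kernel becomes $v(x)v(x')$. Third, their common direction follows a perturbed gradient flow of the cut of the augmentation graph. The cut depends on more than second moments, so it can detect clusters that the covariance does not reveal.

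\begin{center}
\fbox{\begin{minipage}{0.95\textwidth}
\vspace{1mm}
{\bf Contribution:} In the setting above, we prove that training produces a two-block kernel while the features are still of size at most $\sqrt\eps$ (Theorem \ref{thm:block}). This needs moment bounds on the data, and either a small initialization or whitened, norm-concentrated data in high dimension. If the data are whitened and Gaussian apart from one direction that satisfies a cluster condition, we prove that the blocks are the classes, with the sample size and $1/\eps$ polynomial in the dimension (Theorem \ref{thm:hidden}). Nothing is assumed about the kernel or the trajectory.
\vspace{1mm}
\end{minipage}}
\end{center}

Among analyses of contrastive training, Wen and Li \cite{wenli} prove recovery of a sparse dictionary using random masks, Tian \cite{tian} studies the local optima created by nonlinearity, and Simon et al.\ \cite{simon} solve the dynamics of a linearized model. Expansions of the loss near zero appear in \cite{ziyin,CL}. The closest result on mixtures is that of Bansal, Kavis and Sanghavi \cite{bansal}, which concerns optimal linear encoders and uses augmentations biased toward the mixture component of the sample. To our knowledge, Theorem \ref{thm:hidden} is the first proof that contrastive training aligns the kernel with classes that are invisible both to the augmentations and to second moments.

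Several of our ideas have precedents elsewhere. Early alignment of the kernel \cite{silent} and of the neurons \cite{maennel} is known in supervised learning. Low-density hyperplanes are a classical clustering criterion \cite{bendavid}, and self-training removes Gaussian nuisance features from a good initial classifier \cite{selftrain}. A single nonlinear neuron on whitened data performs independent component analysis \cite{hyvarinen}, and the cubic drift in our proof is the one found for that problem in \cite{ricci}, following \cite{benarous}. We do not propose a better clustering algorithm, since a dedicated method needs only about $D^2$ samples \cite{davis}. The main new tools are a synchronization estimate valid for all symmetric data with moment bounds (Proposition \ref{prop:sync}) and a comparison principle between interacting neurons (Proposition \ref{prop:compare}). No theorem of \cite{CL} is used in the proofs.

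\medskip
\noindent{\bf Outline:} Section \ref{sec:model} defines the loss, the data and the network. Section \ref{sec:min} shows that minimizers of the loss can ignore the classes. Section \ref{sec:nn} contains the main results. Section \ref{sec:role} examines what happens when the kernel is frozen or the augmentations are removed. Technical proofs are in the appendix.

\section{Contrastive learning}\label{sec:model}

Let $\mu$ be a probability measure on $\R^D$ and let $\kappa,\tau>0$. A sample $x\sim\mu$ has two views $\tx=x+\kappa\xi$ and $\tx^+=x+\kappa\xi^+$, where $\xi,\xi^+$ are independent standard Gaussian vectors. Let $\tx^-$ be an independent copy of $\tx$. For $f:\R^D\to\R$, the continuum loss of \cite{CL} is
\begin{equation}\label{eq:loss}
L(f)=\frac1{2\tau}\E\big(f(\tx)-f(\tx^+)\big)^2+\E_{\tx}\log\E_{\tx^-}\exp\Big(-\frac{(f(\tx)-f(\tx^-))^2}{2\tau}\Big).
\end{equation}
To train on $n$ samples, we replace $\mu$ by the empirical measure. The expectation over the augmentations is always taken exactly.

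The augmentation graph joins $\tx$ to $\tx^+$. For a unit vector $u$, the weight of the edges cut by the hyperplane $u^\perp$ is
\[
\Cut(u)=\PP\big(\sgn(u\cdot\tx)\ne\sgn(u\cdot\tx^+)\big).
\]
Derivatives of $\Cut$ are taken on the unit sphere. We use two assumptions on the data. The first involves no classes.

\begin{assumption}[Symmetric data]\label{as:sym}
The measure $\mu$ is invariant under $x\mapsto-x$. There is $B\ge3$ such that $\E(u\cdot x)^2\ge1/B$ and $\E(u\cdot x)^4\le B$ for all unit vectors $u$.
\end{assumption}

Every finite data set that spans $\R^D$ satisfies this for some $B$ once the points $-x$ are added, and adding them does not change $\Cut$.

\begin{assumption}[Hidden clusters]\label{as:hidden}
We have $x=se+x_\perp$, where $e$ is a unit vector, $x_\perp\sim\mathcal N(0,I-ee^\top)$, and $s$ is independent of $x_\perp$, symmetric and sub-Gaussian. Moreover $\E s^2=1$, $\E s^4<3$, and
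\[
J(\lambda):=\E\big[((1+\lambda)s^2-1)e^{-\lambda s^2/2}\big]>0\qquad\text{for all }\lambda>0.
\]
The classes are given by $\sgn(e\cdot x)$.
\end{assumption}

The condition on $J$ is a cluster assumption. If $m=u\cdot e$ and $\lambda=m^2/(1-m^2)$, the density of $u\cdot x$ at zero is $(2\pi)^{-1/2}\sqrt{1+\lambda}\,\E e^{-\lambda s^2/2}$, whose derivative in $\lambda$ is a negative multiple of $J(\lambda)$. So the condition says that the density on a hyperplane falls as its normal turns toward $e$. Assumption \ref{as:hidden} implies $\E xx^\top=I$ and Assumption \ref{as:sym} with $B=3$. It also implies $\PP(s=0)=0$, because $J(\lambda)\to-\PP(s=0)$ as $\lambda\to\infty$.

After centering and whitening, every balanced mixture of two distinct Gaussians with a common nonsingular covariance has this form, with
\begin{equation}\label{eq:gmm}
s=\beta y+\sqrt{1-\beta^2}\,N,\qquad 0<\beta<1.
\end{equation}
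Here $y$ is a uniform sign, $N$ is standard normal, and $\beta$ depends only on the Mahalanobis distance between the means. The Bayes classifier is $\sgn s$. We have $\E s^4=3-2\beta^4$. The density above is $(2\pi)^{-1/2}\sqrt{1+l}\,e^{-l/2}$ with $l=m^2\beta^2/(1-m^2\beta^2)$, and its derivative in $l$ is negative for $l>0$. Thus Assumption \ref{as:hidden} holds.

The feature map is the network
\begin{equation}\label{eq:net}
f(x)=\frac\eps M\sum_{j=1}^Ma_j\,\sigma(w_j\cdot x),\qquad \sigma(t)=\tanh t\quad\text{or}\quad\sigma(t)=\erf(t/\sqrt2).
\end{equation}
In both cases $\sigma(t)=\E\sgn(t+SN)$ for a positive random variable $S$ independent of $N$. For the error function $S=1$. For $\tanh$, $S$ has the Kolmogorov distribution \cite{andrews}, which has finite moments of all orders. Also $\sigma'(t)+1-|\sigma(t)|\le Ce^{-|t|}$.

Throughout, $c$ and $C$ are positive constants that may change from line to line. Unless stated otherwise, they depend only on $\sigma,\kappa,\tau,M,B$, the law of $s$, and a tolerance $\gamma$. They never depend on $D$, $n$ or $\eps$. We write $X\asymp Y$ for $cY\le X\le CY$.

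\section{Minimizers of the loss}\label{sec:min}

We first show that, for one neuron, the loss and the function class together select the wrong feature. For weak noise the loss rewards the entropy of a projection, and a clustered projection has less entropy than a Gaussian one.

\begin{proposition}[Minimizers ignore the classes]\label{prop:min}
Let $M=1$ and $D\ge2$, and let $\mu$ be the mixture \eqref{eq:gmm}. For every $\gamma\in(0,1)$ there is $c=c(\beta,\gamma)>0$ such that, if $\kappa\le c$, every network whose loss is within $c$ of the infimum over $(a,w)$ satisfies $|e\cdot w|<\gamma|w|$.
\end{proposition}

\begin{proof}
All $o(1)$ terms refer to $\kappa\to0$. Take a unit vector $u\perp e$. Letting $w\to0$ along $u$ with $a|w|$ fixed, dominated convergence shows that the infimum is at most the loss of $x\mapsto\sqrt{l\tau}\,u\cdot x$, for any $l>0$. With $l=1/(2\kappa^2)$ and $l'=l(1+\kappa^2)$, that loss is
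\[
l\kappa^2-\tfrac12\log(1+l')-\frac{l'}{2(1+l')}=\tfrac12\log(2\kappa^2)+o(1).
\]
In particular $w=0$, which has loss zero, is not a near-minimizer.

Now let $u=w/|w|$ and $m=u\cdot e$ with $|m|\ge\gamma$. Put $p=u\cdot\tx$ and $p^+=u\cdot\tx^+$. The Donsker--Varadhan inequality, applied conditionally on $p$ (see \cite{poole}), gives $-L(f)\le\Ent(p^+)-\Ent(p^+\mid p)$, where $\Ent$ is differential entropy. Given $y$, the variable $u\cdot x$ is Gaussian with variance $V\ge1-\beta^2$. Hence
\[
\Ent(p^+\mid p)\ge\Ent(p^+\mid p,y)=\Ent(N)+\tfrac12\log\Big(\kappa^2+\frac{\kappa^2V}{V+\kappa^2}\Big)=\Ent(N)+\tfrac12\log(2\kappa^2)+o(1).
\]
On the other hand, $\Ent(p^+)$ equals $\Ent(N)+\frac12\log(1+\kappa^2)$ minus the relative entropy of $p^+$ with respect to $\mathcal N(0,1+\kappa^2)$. The expectation $\E\cos p^+$ differs from its Gaussian value by the factor $\cos(m\beta)\exp(m^2\beta^2/2)<1$. By Pinsker's inequality, the relative entropy is at least some $c'(\beta,\gamma)>0$. So $L(f)\ge\frac12\log(2\kappa^2)+c'+o(1)$, uniformly in $|m|\ge\gamma$.
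\end{proof}

A classifier built on such a feature has accuracy $\frac12+O(\gamma)$. Theorem \ref{thm:hidden} applies to the same network and the same data, and shows that training passes through a nearly Bayes-optimal feature.

\section{Optimization of Neural Networks}\label{sec:nn}

\subsection{Gradient flow and the kernel}

We train the parameters $\theta=(a_j,w_j)_{j\le M}$ by
\begin{equation}\label{eq:flow}
\dot\theta=-\frac{M\tau}{2\eps^2}\nabla_\theta L(f).
\end{equation}
The prefactor only fixes the unit of time. Up to the constant factor $\eps^2/M$, the tangent kernel is
\begin{equation}\label{eq:kernel}
K_t(x,x')=\frac1M\sum_j\Big[\sigma(w_j\cdot x)\sigma(w_j\cdot x')+a_j^2\,\sigma'(w_j\cdot x)\sigma'(w_j\cdot x')\,x\cdot x'\Big].
\end{equation}
In the \emph{standard initialization}, all weights are independent, with $a_j$ uniform on $[-1,1]$ and $w_j\sim\mathcal N(0,I/D)$. In the \emph{small initialization} of size $\eta$, the pair $(a_j,w_j)$ is $(\pm1,0)$ plus $\eta$ times a standard sample. We consider two cases, in which $\eta_0$ is a small constant.
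\begin{enumerate}
\item[(S)] The initialization is small, of size $0<\eta\le\eta_0$.
\item[(W)] The initialization is standard, $\E xx^\top=I$, and $D^{-1}+\E(|x|/\sqrt D-1)^2\le\eta_0$.
\end{enumerate}
Changing the sign of a pair $(a_j,w_j)$ commutes with the flow and changes neither $f$ nor $K$. We therefore assume $a_j(0)>0$ in the proofs.

\subsection{The flow in polar coordinates}

Write $w_j=R_ju_j$ with $|u_j|=1$, and put $b_j=R_j^{-2}$. The average of neuron $j$ over the augmentations is $\phi_j=\phi(u_j\cdot x,b_j)$, where
\[
\phi(p,b)=\E\sgn\big(p+\sqrt{\kappa^2+bS^2}\,N\big).
\]
This function is odd in $p$, and it is smooth with bounded derivatives on $\R\times[0,\infty)$. For $p>0$ we have $\phi,\phi_p>0$ and $\phi_{pp},\phi_b<0$. Under Assumption \ref{as:sym}, the Paley--Zygmund and Markov inequalities give $\PP(c\le|u\cdot x|\le C)\ge c$. Therefore, with $p=u\cdot x$,
\begin{equation}\label{eq:positive}
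\E\phi^2\asymp1,\qquad-\E[\phi\phi_b]\asymp1,\qquad\E[p\,\phi\phi_p]\asymp1,
\end{equation}
uniformly over unit vectors $u$ and over $b$ in any fixed bounded interval. Define
\[
A=\frac1M\sum_ja_j,\qquad\pi_j=\frac{a_j}{MA},\qquad h=\sum_j\pi_j\phi_j,
\]
\[
G_j=\E[h\phi_j],\qquad H_j=-2\E[h\,\phi_b(u_j\cdot x,b_j)],\qquad\Gamma_j=(I-u_ju_j^\top)\E[h\,\phi_p(u_j\cdot x,b_j)\,x].
\]

\begin{proposition}[Reduced equations]\label{prop:reduced}
Suppose Assumption \ref{as:sym} holds. If $a_j>0$ and $R_j\ge1/2$ for all $j$, and $\eps A\le1$, then \eqref{eq:flow} reads
\begin{equation}\label{eq:reduced}
\dot a_j=A(G_j+r_j^a),\qquad\dot R_j=\frac{a_jA}{R_j^3}(H_j+r_j^R),\qquad\dot u_j=\frac{a_jA}{R_j^2}(\Gamma_j+r_j^u),
\end{equation}
where $|r_j^a|+|r_j^u|\le C\eps^2A^2$ and $|r_j^R|\le C\eps^2A^2R_j$. On any set where the $a_j$ are bounded, the vector field \eqref{eq:flow} is within $C\eps^2$ of a field that does not depend on $\eps$ and is Lipschitz in $\theta$, uniformly in $D$.
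\end{proposition}

We call the flow of the latter field the \emph{limit flow}. It satisfies \eqref{eq:reduced} with zero errors.

\subsection{Synchronization of the neurons}

We measure the disagreement between neurons by
\[
\Delta=\max_{j,k}\big(|\log(a_j/a_k)|+|\log(R_j/R_k)|+|u_j-u_k|\big).
\]
Since $\Cut(u)=\frac12-\frac12\E\phi(u\cdot x,0)^2$, we have
\begin{equation}\label{eq:cutgrad}
\Gamma_j=-\nabla\Cut(u_j)+O\big(\Delta+\max_kb_k\big).
\end{equation}
Synchronized neurons with large weights thus descend the cut. The difficulty is that neurons of different sizes turn at different speeds, and these speeds grow exponentially. The next proposition shows that the resulting shear cannot separate them.

\begin{proposition}[Synchronization]\label{prop:sync}
Suppose Assumption \ref{as:sym} holds. There are constants $\Delta_0,\zeta_0,A_0,C_0>0$ with the following property. Let
\[
\cB=\big\{\Delta<\Delta_0,\ A>A_0,\ \text{and } a_j>0,\ R_j>1,\ C_0^{-1}<R_j^4/A^2<C_0\text{ for all }j\big\}.
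\]
Consider a solution of \eqref{eq:reduced} on $[t_0,T]$ that starts in $\cB$, with arbitrary errors of size at most $\zeta(t)$. Suppose $\zeta\le\zeta_0$ and $\int_{t_0}^TA\zeta^2\,dt\le\zeta_0$. Then on $[t_0,T]$ we have $C_0^{-1}<R_j^4/A^2<C_0$ and
\[
\dot A\asymp A\asymp a_j,\qquad\Delta(t)^2\le Ce^{-c(t-t_0)}+C\int_{t_0}^tA\zeta^2,\qquad\int_{t_0}^TA\sum_j|\Gamma_j|^2\,dt\le C.
\]
Moreover, a trajectory of the limit flow with $\Delta\to0$ and $A,R_j\to\infty$ lies in $\cB$ at all large times.
\end{proposition}

In applications, we bound $r_j^R$ using $R_j^4\le C_0A^2$. This is not circular: on the maximal interval where that inequality holds, the proposition shows that it is strict.

Random initializations reach $\cB$. In case (W) the neurons start out almost orthogonal, so they must first be brought together.

\begin{proposition}[Entrance]\label{prop:enter}
Let $\gamma\in(0,1)$ and $\Delta_*>0$, and allow the constants to depend on $\Delta_*$. There is $\eta_0>0$ such that, under Assumption \ref{as:sym} and either (S) or (W), the following holds with probability at least $1-\gamma$. At some time $t_0$ the limit flow lies in $\cB$, at distance at least $c$ from its complement, with $\Delta\le\Delta_*$. On $[0,t_0]$ we have $a_j\asymp1$. In case (S), $t_0\le C\log(1/\eta)$. In case (W), $t_0$ is a constant and $3/4\le R_j\le C$ on $[0,t_0]$.
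\end{proposition}

\subsection{Emergence of the block kernel}

We can now answer the first half of the question.

\begin{theorem}[Block structure]\label{thm:block}
For every $\gamma\in(0,1)$ there is $\eta_0>0$ such that, under Assumption \ref{as:sym} and either (S) or (W), the following hold with probability at least $1-\gamma$.
\begin{enumerate}[(a)]
\item Let $\eps\le\eps_0$, where the constant $\eps_0$ also depends on $\eta$ in case (S). There are a time $t_\eps\le C\log(1/\eps)$ and a unit vector $u$ such that $\|f_t\|_\infty\le\sqrt\eps$ for $t\le t_\eps$, $|\nabla\Cut(u)|\le\eps^c$, and, with $v(x)=\sgn(u\cdot x)$,
\[
\big|K_{t_\eps}(x,x')-v(x)v(x')\big|\le\eps,\qquad\Big|\frac{f_{t_\eps}(x)}{\|f_{t_\eps}\|_\infty}-v(x)\Big|\le\eps
\]
for all $x,x'$ in the set $\{x:|u\cdot x|\ge\eps^c(1+|x|)\}$.
\item If all critical points of $\Cut$ are nondegenerate, there is a local minimizer $u_*$ of $\Cut$ such that
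\[
\lim_{t\to\infty}\lim_{\eps\to0}K_t(x,x')=\sgn(u_*\cdot x)\sgn(u_*\cdot x')\qquad\text{for all }x,x'\notin u_*^\perp.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Work on the event of Proposition \ref{prop:enter}, with $\Delta_*=1$. By Proposition \ref{prop:reduced} and Gr\"onwall's inequality, the true flow is also in $\cB$ at time $t_0$ when $\eps$ is small, and $\|f_t\|_\infty\le C\eps$ until then. Let $T$ be the first time at which $A=\eps^{-1/2}$. On $[t_0,T]$ we may take $\zeta=C\eps^2A^{5/2}\le C\eps^{3/4}$. As $\dot A\asymp A$, we get $\int A\zeta^2\le C\eps$, so Proposition \ref{prop:sync} applies on the whole interval. It gives $T-t_0\asymp\log(1/\eps)$, and $\|f_t\|_\infty\le\eps A\le\sqrt\eps$.

On $[T-1,T]$ we have $R_j\asymp\eps^{-1/4}$ and $\Delta\le\eps^{2c_1}$ for some $c_1\in(0,1/8)$. The integral bound in Proposition \ref{prop:sync} provides $t_\eps\in[T-1,T]$ with $|\Gamma_1|^2\le C\sqrt\eps$. Put $u=u_1(t_\eps)$. Then \eqref{eq:cutgrad} gives $|\nabla\Cut(u)|\le\eps^{c_1}$. If $|u\cdot x|\ge\eps^{c_1}(1+|x|)$, then
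\[
v(x)\,w_j\cdot x\ge R_j\big(|u\cdot x|-\Delta|x|\big)\ge c\,\eps^{-1/8}(1+|x|).
\]
So $|\sigma(w_j\cdot x)-v(x)|$ and $a_j\sigma'(w_j\cdot x)|x|$ are both at most $\eps/3$. Letting $x\to\infty$ along $u$ shows that $\|f_{t_\eps}\|_\infty=\eps A$. The estimates now follow from \eqref{eq:net} and \eqref{eq:kernel}.

(b) The inner limit is the kernel of the limit flow, to which Proposition \ref{prop:sync} applies for all $t\ge t_0$. Use the coordinates $u_j$, $\alpha_j=a_j/A$, $\chi_j=R_j^2/A$ and $z=1/A$, and the time $r=\int A\,dt$. With $\bar G=\frac1M\sum_jG_j$ and $b_j=z/\chi_j$, the equations become
\[
\frac{du_j}{dr}=\frac{\alpha_j}{\chi_j}\Gamma_j,\quad\frac{d\alpha_j}{dr}=z(G_j-\alpha_j\bar G),\quad\frac{d\chi_j}{dr}=z\Big(\frac{2\alpha_jH_j}{\chi_j}-\chi_j\bar G\Big),\quad\frac{dz}{dr}=-z^2\bar G.
\]
This field is $C^2$ up to $z=0$, and we extend it across $z=0$.

Along the trajectory, $\Gamma_1$ is Lipschitz and square integrable in $r$, so it tends to zero. Also $\Delta\to0$ and $z\to0$. There are finitely many critical points, so by \eqref{eq:cutgrad} all $u_j$ converge to one of them, say $u_*$. Then $G_j$ and $H_j$ tend to positive limits $G_*$ and $H_*$ determined by $u_*$, and $\alpha_j\to1$. The equation $\frac d{dt}\chi_j^2=4\alpha_jH_j-2\bar G\chi_j^2$ gives $\chi_j\to\chi_*=(2H_*/G_*)^{1/2}$. Since $a_j\asymp R_j^2\to\infty$, the kernel has the stated limit.

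It remains to exclude critical points that are not local minimizers. The set where $z=0$, $\alpha_j=1$, $\chi_j=\chi_*$ and all $u_j$ equal a common $u$ is invariant, and on it $du/dr=-\nabla\Cut(u)/\chi_*$. If $u_*$ is not a local minimizer, the linearization at the limiting equilibrium therefore has a positive eigenvalue. By the center-stable manifold theorem \cite[Theorem III.7]{shub}, the points whose forward orbits stay near such an equilibrium lie in a submanifold of positive codimension. As in \cite{lee}, the initial conditions that converge to it lie in countably many diffeomorphic preimages of this null set. The initialization has a density, so they have probability zero.
\end{proof}

\begin{remark}
The thin layer cannot be omitted. On the hyperplane $u^\perp$, the second term of \eqref{eq:kernel} is large. The theorem describes the entries of the kernel away from the class boundary, and does not assert convergence in operator norm.
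\end{remark}

\subsection{Alignment with hidden clusters}

A local minimum of the cut need not have anything to do with given labels, so the second half of the question requires a model. Under Assumption \ref{as:hidden} the dynamics start in an unfavorable position. Every direction has variance one, the noise is isotropic, and the initial neurons have overlap of order $D^{-1/2}$ with $e$. The following comparison principle shows that the least aligned neuron is always pushed toward $e$, whatever the sizes of the others.

\begin{proposition}[Comparison principle]\label{prop:compare}
Suppose Assumption \ref{as:hidden} holds, and that $a_k>0$ and $R_k\ge1$ for all $k$. If $m=e\cdot u_j=\min_ke\cdot u_k>0$, then $e\cdot\Gamma_j\ge c\,m^3(1-m^2)$.
\end{proposition}

\begin{proof}
Put $u=u_j$, $u'=u_k$ and $m'=e\cdot u'\ge m$. Let $\nu=\kappa^2+b_jS^2$ and $\nu'=\kappa^2+b_kS'^2$, where $S'$ is an independent copy of $S$. Condition on $S,S'$ and set
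\[
\mathcal C=\E\big[\sgn(u\cdot x+\sqrt\nu N)\sgn(u'\cdot x+\sqrt{\nu'}N')\big],
\]
with $N,N'$ independent standard normals. Let $\partial$ denote the derivative in $u$ along the tangent vector $e-mu$, with $u'$ fixed. Then $e\cdot\Gamma_j=\sum_k\pi_k\E_{S,S'}\partial\mathcal C$.

Write $u_\perp=u-me$ and $u'_\perp=u'-m'e$, and define
\[
V=1-m^2+\nu,\quad V'=1-m'^2+\nu',\quad\alpha=\frac m{\sqrt V},\quad\alpha'=\frac{m'}{\sqrt{V'}},\quad\rho=\frac{u_\perp\cdot u'_\perp}{\sqrt{VV'}},\quad\ell=\frac{\alpha'-\rho\alpha}{\sqrt{1-\rho^2}}.
\]
Then $\mathcal C=\E[\sgn(\alpha s+N_1)\sgn(\alpha's+N_2)]$, where $N_1,N_2$ are standard normals with correlation $\rho$, independent of $s$. Differentiating the Gaussian integrals gives
\[
\frac{\partial\mathcal C}{\partial\alpha}=\frac{2\ell}\pi\E[s\psi(s)],\qquad\frac{\partial\mathcal C}{\partial\rho}=\frac{2I}{\pi\sqrt{1-\rho^2}},
\]
where
\[
I=\E e^{-(\alpha^2+\ell^2)s^2/2},\qquad\psi(s)=e^{-\alpha^2s^2/2}\int_0^se^{-\ell^2t^2/2}dt=\int_0^1s\,e^{-(\alpha^2+\ell^2r^2)s^2/2}dr.
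\]
The first formula for $\psi$ gives $\E\psi'=I-\alpha^2\E[s\psi]$. The second gives
\[
\E[s\psi-\psi']=\bar J:=\int_0^1J(\alpha^2+\ell^2r^2)\,dr.
\]
Hence $(1+\alpha^2)\E[s\psi]=I+\bar J$. Since $\partial m=1-m^2$ and $\partial u_\perp=-mu_\perp$, we have
\[
\partial\alpha=(1-m^2)(1+\alpha^2)/\sqrt V,\qquad\partial\rho=-\rho m\nu/V.
\]
The chain rule now yields the identity
\begin{equation}\label{eq:identity}
\frac\pi2\sqrt{V(1-\rho^2)}\;\partial\mathcal C=(1-m^2)(\alpha'-\rho\alpha)\,\bar J+\frac{m'-m\,u\cdot u'}{\sqrt{V'}}\,I.
\end{equation}
The last term is nonnegative because $m'\ge m$. Also $u_\perp\cdot u'_\perp\le1-m^2$, so $\alpha'-\rho\alpha\ge m\nu/(V\sqrt{V'})$. Thus $\partial\mathcal C\ge0$ for all values of $S,S'$.

On the event $S,S'\le2$, which has positive probability, we have $\nu,V,V'\asymp1$ and $|\rho|\le1/(1+\kappa^2)$. So $\alpha^2\ge cm^2$ and $\alpha^2+\ell^2\le C$. The function $J$ is continuous and positive on $(0,\infty)$, with $J(0)=0$ and $J'(0)=(3-\E s^4)/2>0$. Hence $J(\lambda)\ge c\lambda$ on bounded intervals, and $\bar J\ge cm^2$. On this event \eqref{eq:identity} gives $\partial\mathcal C\ge cm^3(1-m^2)$.
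\end{proof}

The two terms in \eqref{eq:identity} have simple meanings. The first is the pull of the clusters, and vanishes when $s$ is Gaussian. The second is the attraction between neurons.

\begin{theorem}[The blocks are the classes]\label{thm:hidden}
Suppose Assumption \ref{as:hidden} holds and let $\gamma\in(0,1)$. Train from the standard initialization on $n$ independent unlabeled samples, or on $\mu$ itself, where
\[
D\ge C,\qquad n\ge CD^4\log D,\qquad\eps\le cD^{-2}.
\]
With probability at least $1-\gamma$, there are a choice of sign in $v(x)=\pm\sgn(e\cdot x)$ and times $T_1\le T_2\le T_3$ with
\[
T_1\le C\log D,\qquad\|f_{T_1}\|_\infty\le C\eps D,\qquad\|f_{T_2}\|_\infty=\sqrt\eps,\qquad\|f_{T_3}\|_\infty\ge c,
\]
and sets $X_t$ with $\mu(X_t)\ge1-\gamma$, such that for all $x,x'\in X_t$,
\begin{align*}
\big|K_t(x,x')-v(x)v(x')\big|&\le\gamma\qquad\text{for }t\in[T_1,T_2],\\
\big|f_t(x)/\|f_t\|_\infty-v(x)\big|&\le\gamma\qquad\text{for }t\in[T_1,T_3].
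\end{align*}
\end{theorem}

\begin{proof}
We allow a failure probability of $\gamma/4$ at each of three places. Choose $r>0$ with $\PP(|s|\le2r)\le\gamma/3$. Then choose a small $\omega>0$ with $2M\omega/r^2\le\gamma/3$, and a large $R_*$ with $1-\sigma(rR_*)\le\gamma/4$.

\emph{Step 1: sampling error.} By the proof of Proposition \ref{prop:reduced}, the empirical flow satisfies \eqref{eq:reduced} with empirical expectations, and with $h$ centered by its empirical mean. These quantities are built from averages of $g(u\cdot x,b)g'(u'\cdot x,b')$ and of this product times $z\cdot x$. Here $u,u',z$ are unit vectors, $b,b'\in[0,4]$, and $g,g'\in\{1,\phi,\phi_p,\phi_b\}$.

The summands are uniformly sub-Gaussian. With high probability the sample second moment matrix has norm at most $2$, and then the averages are $C$-Lipschitz in the parameters. Apply Hoeffding's inequality on a $1/n$-net, which has at most $(Cn)^{3D+2}$ points (see \cite{vershynin} for these standard facts). With probability at least $1-\gamma/4$, all averages are within $C\sqrt{D\log n/n}$ of their expectations.

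The empirical flow therefore satisfies the \emph{population} equations \eqref{eq:reduced}, with each error increased by at most $\zeta_n=C\sqrt{D\log n/n}$. By the hypothesis on $n$, we can make $\zeta_nD^{3/2}$ as small as we wish.

\emph{Step 2: all overlaps acquire the same sign.} Let $(a_j^0,w_j^0)$ be the limit flow for the data $\mathcal N(0,I)$, started from the same weights. Write the initial weight matrix as $W=Q(W^\top W)^{1/2}$. The $D\times M$ frame $Q$ is uniformly distributed and independent of $W^\top W$. By rotation invariance, $w_j^0(t)=Qy_j(t)$, where $y_j(t)\in\R^M$ depends only on $a(0)$ and $W^\top W$.

The vector $z=\sqrt D\,Q^\top e$ is rotation invariant, independent of the $y_j$, and converges in law to $\mathcal N(0,I_M)$. So there are $c_1,C_1$ such that, at any one deterministic time, $|z|\le C_1$ and $|z\cdot y_1|\ge3c_1|y_1|$ with probability at least $1-\gamma/4$. Gaussian data satisfy (W) for large $D$. Apply Proposition \ref{prop:enter} to them with $\Delta_*=c_1/C_1$ and failure probability $\gamma/4$. After replacing $e$ by $-e$ if necessary, we obtain
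\[
e\cdot u_j^0(t_0)\ge2c_1/\sqrt D\quad\text{for all }j,\qquad|e\cdot w_j^0|\le C/\sqrt D\quad\text{on }[0,t_0].
\]

Along this trajectory, the limit vector fields of $\mu$ and of $\mathcal N(0,I)$ differ by $O(1/D)$. Indeed, they are built from expectations of $g$ and $gx$, where $g$ is a function of $(w_k^0\cdot x)_k$ with bounded second derivatives. Expand $g$ to first order in $s$. The remainder is $O(s^2/D)$, and the other terms involve only the first two moments of $s$, which are those of a Gaussian.

By Step 1 and Gr\"onwall's inequality, the true flow is within $C/D$ of the Gaussian flow up to time $t_0$. For large $D$ it is thus in $\cB$ at time $t_0$, and $m:=\min_je\cdot u_j$ satisfies $m(t_0)\ge c_1/\sqrt D$.

\emph{Step 3: rotation toward $e$.} Let $T_1$ be the first time at which $A=C_2D$, where $C_2\ge1$ is chosen below. Before $T_1$ the errors are at most
\[
\zeta=\zeta_n+C\eps^2A^{5/2}\le c_2D^{-3/2},
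\]
where $c_2$ can be made as small as we wish by the hypotheses on $n$ and $\eps$. Then $\int A\zeta^2\le CD^{-2}$, so Proposition \ref{prop:sync} applies. It gives $T_1\le C\log D$ and $a_jA/R_j^2\asymp A\asymp\dot A$. By Proposition \ref{prop:compare}, at almost every time with $c_1/\sqrt D\le m\le1-\omega$, a minimizing index $j$ satisfies
\[
\dot m\ge\frac{a_jA}{R_j^2}\big(c\,\omega m^3-\zeta\big)\ge c\,\omega m^3\dot A.
\]
The same holds for $m$ slightly below $c_1/\sqrt D$, so $m$ increases. Until it reaches $1-\omega$, we have $m^{-2}\le D/c_1^2-c\,\omega(A-A(t_0))$. If $C_2$ is large, $m$ therefore reaches $1-\omega$ before $T_1$. The differential inequality prevents it from falling back.

\emph{Step 4: persistence.} Let $T_2$ and $T_3$ be the first times at which $\eps A$ equals $\sqrt\eps$ and a small constant $c_3$. The hypothesis on $\eps$ gives $T_1\le T_2\le T_3$. At time $T_1$ we have $R_j\asymp\sqrt D$, which exceeds $R_*$.

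Consider the times in $[T_1,T_3]$ up to which $m\ge1-2\omega$ and $\min_jR_j\ge R_*/2$. There $\|h-\phi_j\|_{L^2(\mu)}\le C(\sqrt\omega+R_*^{-2})$. By \eqref{eq:positive}, $G_j,H_j\asymp1$ if $\omega$ was chosen small and $R_*$ large. The errors $r_j^a,r_j^u$ are at most $\zeta_n+Cc_3^2$. For small $c_3$ it follows that $\dot a_j\asymp A$, and that $\dot m>0$ whenever $m\le1-\omega$. Whenever $R_j\le R_*$ we have $|r_j^R|\le\zeta_n+Cc_3^2R_*$, so $\dot R_j>0$.

Thus $m\ge1-\omega$, $R_j\ge R_*$ and $a_j\asymp A$ on all of $[T_1,T_3]$, and $T_3$ is finite. On $[T_1,T_2]$, the radial error is at most $\zeta_n+C\eps^{3/4}$ as long as $R_j^2\le CA$. Hence $\frac d{dt}R_j^4\asymp\frac d{dt}A^2$, and $R_j^2\asymp A$ persists up to $T_2$.

\emph{Step 5: conclusion.} Let
\[
X_t=\big\{x:\ |e\cdot x|>2r,\ \ |x|^2\le3D/\gamma,\ \ |(u_j-e)\cdot x|\le r\text{ for all }j\big\}.
\]
Since $|u_j-e|^2\le2\omega$, Chebyshev's inequality gives $\mu(X_t)\ge1-\gamma$. On $X_t$ we have $v(x)\,w_j\cdot x\ge rR_j$, so $|\sigma(w_j\cdot x)-v(x)|\le\gamma/4$. Letting $x\to\infty$ along $e$ shows that $\|f_t\|_\infty=\eps A$. This proves the statements about $f_t$. For $t\le T_2$ we also have $a_j\sigma'(w_j\cdot x)|x|\le CA\sqrt D\exp(-c\sqrt A)$. This is at most $\gamma/2$ because $A\ge D\ge C$, and the statement about $K_t$ follows.
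\end{proof}

The whitening can be estimated from the sample, which removes any restriction on the condition number of a Gaussian mixture.

\begin{corollary}[Gaussian mixtures with unknown covariance]\label{cor:gmm}
Draw $n$ samples from $\frac12\mathcal N(m_1,\Sigma)+\frac12\mathcal N(m_2,\Sigma)$, with $m_1\ne m_2$ and any $\Sigma\succ0$. Standardize all inputs by the sample mean and covariance, and train as in Theorem \ref{thm:hidden}, under the same conditions on $D,n,\eps$. Then its conclusions hold with $v$ equal to the Bayes classifier, up to sign. In particular, up to sign, $\sgn f_t$ has error at most the Bayes error plus $\gamma$ for $t\in[T_1,T_3]$. The constants depend on the mixture only through the Mahalanobis distance between the means.
\end{corollary}

\begin{proof}
The data are an invertible affine image of the model \eqref{eq:gmm}. The standardized input is therefore $U\hat\Sigma^{-1/2}(x-\bar x)$, where $\bar x$ and $\hat\Sigma$ are the sample mean and covariance in that model, and $U$ is an orthogonal matrix determined by the sample. The initialization and the noise are rotation invariant, so we may take $U=I$. With high probability $|\bar x|+\|\hat\Sigma^{-1/2}-I\|\le C\sqrt{D/n}$ \cite{vershynin}. The averages in Step 1 then change by at most $C\sqrt{D/n}$, which is absorbed in $\zeta_n$. In Step 5, $u_j\cdot x$ changes by the same amount in $L^2(\mu)$, which is absorbed by halving $\omega$.
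\end{proof}

\section{The Role of Kernel Evolution and Augmentation}\label{sec:role}

We now remove the two ingredients of Theorem \ref{thm:hidden} in turn. In both results the learner has access to $\mu$ itself, so the failure is not caused by a lack of data.

To freeze the kernel, linearize the network in its parameters at initialization, and train it on the quadratic part of the loss. This gives the linear kernel dynamics considered in \cite{CL}, with $K_t$ replaced by $K_0$.

\begin{theorem}[The initial kernel does not find the classes]\label{thm:frozen}
Suppose Assumption \ref{as:hidden} holds and $\sigma(t)=\erf(t/\sqrt2)$. For any fixed $M$ and $\kappa>0$, the frozen dynamics from the standard initialization satisfy
\[
\sup_{t\ge0}\frac{|\E[f_t(\tx)\sgn(e\cdot x)]|}{(\E f_t(\tx)^2)^{1/2}}\longrightarrow0\qquad\text{in probability as }D\to\infty.
\]
\end{theorem}

This is a statement about this kernel and this initialization, and not about all kernel methods. It shows that the alignment in Theorem \ref{thm:hidden} is created by training.

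\begin{theorem}[Without augmentations the scale must be exponentially small]\label{thm:noaug}
Suppose Assumption \ref{as:hidden} holds, $M=1$ and $\kappa=0$. Let $\gamma\in(0,1)$, $D\ge C$ and $\exp(-cD)\le\eps\le c$. With probability at least $1-\gamma$, the flow \eqref{eq:flow} from the standard initialization satisfies $|e\cdot u_1|\le C/\sqrt D$ until $\|f_t\|_\infty$ first reaches a constant $c$.
\end{theorem}

The noise thus changes the sufficient output scale from exponential to polynomial, although it carries no information about the classes. The proofs show why. With noise, the angular velocity of a neuron is its cubic drift multiplied by a factor of order $A$. Without noise, the norm grows like $A^{2/3}$ rather than $A^{1/2}$, only points within distance of order $1/R$ of the hyperplane exert a force, and this factor stays bounded.

\section{Conclusion and Future Work}

For two-layer sigmoid networks with small output scale, symmetric data and Gaussian augmentations, we have derived from the training dynamics the block structure that Calder and Lee observed. Saturation and synchronization create two blocks, and descent of the augmentation cut decides where the boundary lies. In the hidden cluster model the boundary is the right one. For a single error function neuron on a Gaussian mixture with weak noise, this happens even though neither the minimizers of the loss nor the initial kernel select the classes.

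We have not proved their hypothesis in general. Our blocks are half-spaces, so the results do not cover concentric rings. The synchronization argument uses the symmetry of the data and the concavity of the sigmoid, and we do not treat ReLU networks, deep networks, or widths that grow with the dimension. We also follow the flow only until the features reach a small constant size. Proposition \ref{prop:min} raises the possibility that longer training destroys the separation, and it would be interesting to know whether wider networks instead split the blocks further.

\appendix
\section{Appendix}

\subsection{Proof of Proposition \ref{prop:reduced}}

Let $\bar f(x)=\E[f(\tx)\mid x]$ and $\delta_f=f(\tx)-f(\tx^-)$. For any data distribution, the law of total variance gives
\[
L(f)=-\frac1\tau\Var(\bar f)+\mathcal R(f),\qquad\mathcal R(f)=\E_{\tx}\log\E_{\tx^-}e^{-\delta_f^2/2\tau}+\frac{\E\delta_f^2}{2\tau}.
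\]
The derivative of the remainder in a direction $g$ is
\begin{equation}\label{eq:remainder}
\mathcal R'(f)[g]=\frac1\tau\E\big[(1-\Omega)\delta_f\delta_g\big],\qquad\Omega=\frac{e^{-\delta_f^2/2\tau}}{\E_{\tx^-}e^{-\delta_f^2/2\tau}}.
\end{equation}
If $\|f\|_\infty\le1$, then $|1-\Omega|\le C\|f\|_\infty^2$, and so $|\mathcal R'(f)[g]|\le C\|f\|_\infty^3\,\E|g(\tx)|$.

We have $\bar f=\eps Ah$, and $\E h=0$ by symmetry. Differentiating the variance gives the main terms in \eqref{eq:reduced}. Without symmetry, $h$ is replaced by $h-\E h$.

For the errors, use $\|f\|_\infty\le\eps A$. Given $x$ and the components of $\xi$ orthogonal to $u$, the variable $u\cdot\tx$ has density at most $1/\kappa$. Hence, for unit vectors $z\perp u$,
\[
\E\big[\sigma'(Ru\cdot\tx)|u\cdot\tx|\big]\le CR^{-2},\qquad\E\big[\sigma'(Ru\cdot\tx)|z\cdot\tx|\big]\le CR^{-1}.
\]
The contributions of $\mathcal R$ to $\dot a_j$, $\dot R_j$ and $R_j\dot u_j$ are thus at most $C\eps^2A^3$ times $1$, $a_jR_j^{-2}$ and $a_jR_j^{-1}$, respectively. These are the stated bounds, and they use only second moments of the data.

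If the $a_j$ are bounded, \eqref{eq:remainder} shows that $\mathcal R$ contributes $O(\eps^2)$ to the vector field, whatever the $w_j$. Let $\Psi(w)=\E_\xi\sigma(w\cdot\tx)\in L^2(\mu)$ and $F=\frac1M\sum_ka_k\Psi(w_k)$. The limit flow is
\begin{equation}\label{eq:limit}
\dot a_j=\langle F,\Psi(w_j)\rangle,\qquad\dot w_j=a_j\Psi'(w_j)^*F.
\end{equation}
Since $\sigma,\sigma',\sigma''$ are bounded and $\E(z\cdot\tx)^4\le C$ for unit $z$, the maps $\Psi$ and $\Psi'$ are bounded and Lipschitz, uniformly in $D$. \qed

\subsection{Proof of Proposition \ref{prop:sync}}

Fix a small constant $\Delta_1$, and work on the maximal interval on which $\Delta\le\Delta_1$ and all $R_j\ge1$. There $\|h-\phi_j\|_{L^2}\le C\Delta$. By \eqref{eq:positive}, $G_j\asymp1$ and $H_j\asymp1$. For small $\zeta_0$ it follows that $\dot A\asymp A$, that $R_j$ increases, and that the ratio of $\frac d{dt}R_j^4$ to $\frac d{dt}A^2$ lies in $[2/C_0,C_0/2]$ for some constant $C_0$. This defines $C_0$. It shows that the strict bounds on $R_j^4/A^2$ persist, and it proves the last sentence of the proposition. In particular $\Lambda_j:=a_jA/R_j^2\asymp A$.

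\emph{An energy bound.} Let $\overline{a^2}=\frac1M\sum_ja_j^2$ and $q=A^2\E h^2/(2\overline{a^2})\in[0,\frac12]$. Put $g_j=AG_j-2qa_j$, so that $\sum_ja_jg_j=0$. Differentiation gives
\[
\dot q=\frac1{M\overline{a^2}}\sum_j\Big(g_j\dot a_j+\frac{a_jA}{R_j^3}H_j\dot R_j+a_jA\,\Gamma_j\cdot\dot u_j\Big).
\]
Since $\dot a_j=g_j+2qa_j+O(A\zeta)$, the first terms sum to at least $-CA^2\zeta^2$. The second terms are nonnegative. Therefore $\dot q\ge cA\sum_j|\Gamma_j|^2-CA\zeta^2$, and
\begin{equation}\label{eq:energy}
\int A\sum_j|\Gamma_j|^2\,dt\le C.
\end{equation}

\emph{The sizes.} Fix $j,k$, and put $X=\log(a_j/a_k)$, $Y=\log(R_j/R_k)$ and $d=u_j-u_k$. As $|b_j-b_k|\le C|Y|/A$, both $|G_j-G_k|$ and $|H_j-H_k|$ are at most $C(|d|+|Y|/A)$. With $\varrho=|d|+|Y|/A+\zeta$, this gives
\[
\dot X=\frac{AG_k}{a_k}(e^{-X}-1)+O(\varrho),\qquad\dot Y=\frac{a_kAH_k}{R_k^4}(e^{X-4Y}-1)+O(\varrho).
\]
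Both prefactors are of order one, so
\begin{equation}\label{eq:sizes}
\tfrac d{dt}X^2\le-cX^2+C\varrho^2,\qquad\tfrac d{dt}Y^2\le-cY^2+CX^2+C\varrho^2.
\end{equation}

\emph{The directions.} Let $V(u)=\E[h\,\phi_p(u\cdot x,b_k)x]$. For $u$ on the segment from $u_k$ to $u_j$, we have $\|h-\phi(u\cdot x,b_k)\|_{L^2}\le C\Delta$. The pointwise inequality $\phi\phi_{pp}\le0$ and the fourth moment bound give
\[
d\cdot V'(u)d=\E\big[h\,\phi_{pp}(u\cdot x,b_k)(d\cdot x)^2\big]\le C\Delta|d|^2.
\]
By \eqref{eq:positive}, $u\cdot V(u)\ge c$ at both endpoints. Also $d\cdot u_j=-d\cdot u_k=|d|^2/2$. Replacing $b_j$ by $b_k$ changes $\Gamma_j$ by $O(|Y|/A)$. Hence
\begin{align*}
d\cdot(\Gamma_j-\Gamma_k)&\le C\Delta|d|^2-\tfrac12|d|^2\big(u_j\cdot V(u_j)+u_k\cdot V(u_k)\big)+C|d||Y|/A\\
&\le-c|d|^2+C|d||Y|/A,
\end{align*}
provided that $\Delta_1$ is small. Now $\dot d=\Lambda_k(\Gamma_j-\Gamma_k)+(\Lambda_j-\Lambda_k)\Gamma_j+O(A\zeta)$, and $|\Lambda_j-\Lambda_k|\le CA(|X|+|Y|)$. Young's inequality yields
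\begin{equation}\label{eq:directions}
\tfrac d{dt}|d|^2\le-cA|d|^2+CA|\Gamma_j|^2(X^2+Y^2)+CY^2/A+CA\zeta^2.
\end{equation}

\emph{Conclusion.} Let $E=C_1X^2+Y^2+|d|^2$. Choose first $C_1$ and then $A_0$ large. Then \eqref{eq:sizes} and \eqref{eq:directions} give
\[
\dot E\le\big(-c+CA|\Gamma_j|^2\big)E+CA\zeta^2.
\]
By \eqref{eq:energy} and Gr\"onwall's inequality, $\Delta(t)^2\le C\Delta_0^2e^{-c(t-t_0)}+C\int_{t_0}^tA\zeta^2$. For small $\Delta_0$ and $\zeta_0$, this keeps $\Delta$ strictly below $\Delta_1$. The maximal interval is therefore all of $[t_0,T]$. \qed

\subsection{Proof of Proposition \ref{prop:enter}}

\emph{Case (S).} Let $\bar w$ be the mean of the $w_j$, let $r=|\bar w|$, and let $\ell=\max_{j,k}(|w_j-w_k|+|a_j-a_k|)$. With probability at least $1-\gamma$, we have $r(0)\asymp\eta$ and $\ell(0)\le C_1r(0)$. As long as $\ell\le2C_1r$, $r\le1$ and $a_j\in[\frac12,2]$, expanding \eqref{eq:limit} at $w=0$ gives
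\[
\dot a_j=O(r^2),\qquad\dot\ell\le Cr\ell,\qquad\dot{\bar w}=\sigma'(0)^2A^2\,\E[xx^\top]\bar w+O(r^2).
\]
Hence $\dot r\ge cr$ until $r$ reaches a small constant $r_0$. During this time $\int r\,dt\le Cr_0$, so $\ell<2\ell(0)$ and $a_j$ changes by $O(r_0^2)$. The assumed bounds therefore persist. After a time $O(\log(1/\eta))$, the state is within $O(\eta)$ of a state in which all neurons are equal, with $a_j\in[\frac12,2]$ and $R_j=r_0$.

Equal neurons remain equal. For them, \eqref{eq:positive} on the interval $b\le r_0^{-2}$ gives $\dot A\asymp A$ and $\frac d{dt}R_j^4\asymp\frac d{dt}A^2$. By the first paragraph of the previous proof, they lie in $\cB$ with a fixed margin after a bounded time. Gr\"onwall's inequality completes the argument when $\eta_0$ is small.

\emph{Case (W): a reference trajectory.} Fix $a(0)\in(0,1]^M$. Consider the limit flow for the data $\mathcal N(0,I_M)$, with hidden weights $y_j(t)$ that start at the coordinate vectors. Put $\rho_{jk}=u_j\cdot u_k$. The arcsine law gives $\E\phi_j\phi_k=\Theta(\rho_{jk},b_j,b_k)$, where
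\begin{equation}\label{eq:arcsine}
\Theta(\rho,b,b')=\frac2\pi\E\arcsin\frac\rho{\sqrt{(1+\kappa^2+bS^2)(1+\kappa^2+b'S'^2)}}.
\end{equation}
For $\rho,b,b'\in[0,1]$ we have $\Theta\asymp\rho$, $-\Theta_b\asymp\rho$ and $\Theta_\rho\asymp1$. Moreover
\[
\Gamma_j=\sum_k\pi_k\,\Theta_\rho(\rho_{jk},b_j,b_k)\,(u_k-\rho_{jk}u_j).
\]
Thus the coordinates of the $u_j$ remain nonnegative, and $G_j\asymp H_j\asymp\sum_k\pi_k\rho_{jk}\ge\pi_j$. It follows that $\dot a_j\ge ca_j$ and $\frac d{dt}R_j^4\asymp\frac d{dt}a_j^2$. So $a_j\to\infty$, $R_j^2\asymp a_j$ and $a_jA/R_j^2\ge c$, with constants that depend on $a(0)$.

Suppose $M\ge2$, and let $\rho=\rho_{jl}$ be the smallest correlation. All terms $\rho_{kl}-\rho_{jk}\rho$ and $\rho_{jk}-\rho_{kl}\rho$ in its derivative are nonnegative. Hence, almost everywhere,
\[
\dot\rho\ge c(1-\rho)\sum_k\pi_k(\rho_{jk}+\rho_{kl})\ge c(1-\rho)(\rho+\min_k\pi_k).
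\]
So $\rho$ becomes positive and then tends to $1$. Consequently, for any $M$, the $G_j$ have a common positive limit, and so do the $H_j$. L'H\^opital's rule gives $a_j/a_k\to1$ and then $R_j^4/R_k^4\to1$. Thus $\Delta\to0$, and the trajectory lies in $\cB$ at all large times.

This trajectory does not depend on $D$ or $\mu$. We can therefore choose constants $t_0,c,C$ such that, with probability at least $1-\gamma/2$ over $a(0)$, it satisfies all conclusions of the proposition with a fixed margin.

\emph{Case (W): comparison.} Let $W$ be the initial $D\times M$ weight matrix. We show that $(a_j(t),Wy_j(t))$ is an approximate solution of \eqref{eq:limit} for $\mu$. This is a version of the principle that random projections are nearly Gaussian and have nearly linear regressions \cite{diaconis,hall}.

The function $\Psi(w)(x)$ depends only on $w\cdot x$ and $|w|^2$, and $W^\top W-I=O(D^{-1/2})$ in probability. It therefore suffices to show that
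\[
\E_x\,g(W^\top x)-\E g(N)\qquad\text{and}\qquad\E_x\big[g(W^\top x)x\big]-W\,\E[g(N)N]
\]
are small in mean square over $W$. Here $N\sim\mathcal N(0,I_M)$ and $g$ is bounded and Lipschitz. In the second expression $g$ is odd, since $F$ is odd and $\phi_p$ is even.

Let $\hat x=\sqrt D\,x/|x|$ and $\mathbf 1_x=\mathbf 1\{|x|\ge\sqrt D/2\}$. For fixed $x\ne0$, the vector $W^\top\hat x$ is standard Gaussian, and $\E_W|W^\top(x-\hat x)|^2=M(|x|/\sqrt D-1)^2$. Also $\PP(\mathbf 1_x=0)\le4\eta_0$.

Since $\E xx^\top=I$, the second expression equals $\E_x[\tilde g(W^\top x)x]$, where $\tilde g(p)=g(p)-p\cdot\E[g(N)N]$. By Bessel's inequality, replacing $\tilde g(W^\top x)$ by $\mathbf 1_x\tilde g(W^\top\hat x)$ changes this vector by at most $C\eta_0$ in mean square. The Hermite expansion of $\tilde g$ starts in degree three. So, with $x'$ an independent copy of $x$, the mean square of the new vector is at most
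\[
C\,\E\Big[\mathbf 1_x\mathbf 1_{x'}\Big|\frac{\hat x\cdot\hat x'}D\Big|^3|x\cdot x'|\Big]\le\frac{C\,\E(x\cdot x')^4}{D^3}\le\frac{CB\,\E|x|^4}{D^3}\le\frac{CB^2}D.
\]
The same replacement, applied to $g-\E g(N)$, bounds the mean square of the first expression by $C\eta_0+C\E|x\cdot x'|/D\le C\sqrt{\eta_0}$.

These bounds are uniform in $t\le t_0$. By Markov's inequality, the time integral of the residual is as small as we wish with probability at least $1-\gamma/2$, once $\eta_0$ is small. Gr\"onwall's inequality completes the proof. \qed

\subsection{Proof of Theorem \ref{thm:frozen}}

Condition on the initial output weights $a_j\in(0,1]$, and let $w_j$ denote the initial hidden weights. The linearized network has parameters $\theta=(\alpha_j,d_j)_j$, with norm $|\theta|^2=\frac1M\sum_j(\alpha_j^2+|d_j|^2)$. Its average over augmentations is $\eps\cA\theta$, where
\[
\cA\theta=\frac1M\sum_j\big(\alpha_j\Psi(w_j)+a_j\Psi'(w_j)d_j\big).
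\]
The frozen dynamics are $\dot\theta=\cG\theta$, with $\cG=\cA^*\cA$ and $\theta(0)=(a_j,0)_j$.

Let $q_j$ be the columns of the frame $Q$ in $W=Q(W^\top W)^{1/2}$. Define $\cA_0$ and $\cG_0$ in the same way, using Gaussian data and the weights $q_j$. Then $\|\cG-\cG_0\|\to0$ in probability. Indeed, the associated bilinear forms are expectations of a bounded Lipschitz function of $W^\top x$, or of $Q^\top x$, times two affine functions of $x$. Replacing the argument by $Q^\top x_\perp$ costs $o(1)$, and after that only the first two moments of $s$ enter.

Call $\theta$ \emph{parallel} if all $d_j$ lie in the span of the $q_k$. The parallel subspace and its orthogonal complement are invariant under $\cG_0$, and the spectrum on each is independent of $D$ for $D>M$. We compare the two spectra. Put $p_j=q_j\cdot x$, $\vartheta=1/(2+\kappa^2)$ and $c_0=2\vartheta/\pi$. At $b=1$, differentiating \eqref{eq:arcsine} at $\rho=0$ and $\rho=1$ gives $(\E\phi_p)^2=c_0$ and $\E\phi_p^2=c_0(1-\vartheta^2)^{-1/2}$.

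On the orthogonal complement, $\cA_0\theta=\frac1M\sum_ja_j\phi_p(p_j,1)\,d_j\cdot x$. Since $a_j\le1$, the eigenvalues there are at most
\[
\lambda_\perp=c_0\Big(\overline{a^2}+\frac{(1-\vartheta^2)^{-1/2}-1}M\Big).
\]
Next consider the block of parallel coordinates $\alpha_1$ and $d_j\cdot q_1$, $j\le M$. Their features are positive multiples of $\phi(p_1,1)$, $-\phi_b(p_1,1)$ and $\phi_p(p_j,1)p_1$ for $j\ne1$. These are odd in $p_1$, while the features of all other coordinates are even in $p_1$. So the block is invariant. The features all have the sign of $p_1$, so the block has positive entries. By the Perron--Frobenius theorem, $\theta(0)$ has a nonzero component along its top eigenvector.

To bound the top eigenvalue $\lambda_*$ of this block, use
\[
\langle\Psi(w),p_1\rangle=\sqrt{2/\pi}\;\frac{w\cdot q_1}{\sqrt{1+(1+\kappa^2)|w|^2}}.
\]
The vector $\cA_0^*p_1$ lies in the block, and $\|p_1\|_{L^2}=1$. Hence
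\[
\lambda_*\ge|\cA_0^*p_1|^2=\frac{c_0}M\Big(1+\vartheta^2a_1^2+\sum_{j\ne1}a_j^2\Big)\ge c_0\Big(\overline{a^2}+\frac{\vartheta^2}M\Big)>\lambda_\perp.
\]
The last step holds because $(1+\vartheta^2)^2(1-\vartheta^2)>1$ for $0<\vartheta\le\frac12$.

Choose $\lambda_\perp<\lambda_1<\lambda_2<\lambda_*$ so that $[\lambda_1,\lambda_2]$ contains no eigenvalue of $\cG_0$. Let $\Pi$ be the spectral projection of $\cG$ above this interval. It is within $o(1)$ of the corresponding projection of $\cG_0$, whose range is parallel. With probability tending to one,
\[
|\Pi\theta(t)|\ge c\,e^{\lambda_2t},\qquad|(I-\Pi)\theta(t)|\le e^{\lambda_1t},
\]
where $c$ depends on $a$. So the nonparallel component of $\theta(t)/|\theta(t)|$ is at most $o(1)+Ce^{-(\lambda_2-\lambda_1)t}$. On bounded time intervals it is $o(1)$, by comparison with the flow of $\cG_0$. It is therefore $o(1)$ uniformly in $t$.

For parallel $\theta$, the function $\cA\theta$ is within $o(|\theta|)$ in $L^2$ of a function of $Q^\top x_\perp$, which is independent of $\sgn s$. Thus $|\langle\cA\theta(t),\sgn s\rangle|=o(|\theta(t)|)$, uniformly in $t$. Finally, the Rayleigh quotient of $\cG$ is nondecreasing along $\dot\theta=\cG\theta$. Hence $\E f_t(\tx)^2\ge\eps^2\|\cA\theta(t)\|^2\ge c\,\eps^2|\theta(t)|^2$, and the result follows. \qed

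\subsection{Proof of Theorem \ref{thm:noaug}}

Drop the neuron index, and put $m=e\cdot u$, $p=u\cdot x$ and $z=\sigma(Rp)$. With probability at least $1-\gamma$, we have $|m(0)|\le C_1/\sqrt D$ and $R(0)\in[\frac12,2]$.

For $|m|\le\frac12$, the density $\varrho_m$ of $p$ is bounded above, and it is bounded below on $[-1,1]$. Its Fourier transform is $\chi(mk)e^{-(1-m^2)k^2/2}$, where $\chi$ is the characteristic function of $s$. The derivative of this transform in $m$ is
\[
k\big(\chi'(mk)+mk\,\chi(mk)\big)e^{-(1-m^2)k^2/2}.
\]
As $s$ is symmetric, with variance one and finite fourth moment, $|\chi'(t)+t\chi(t)|\le C|t|^3$. Fourier inversion gives $\|\partial_m\varrho_m\|_\infty\le C|m|^3$.

Suppose $\|f\|_\infty=\eps a$ is below a small constant. By \eqref{eq:remainder} and the symmetry of the law of $z$,
\[
-\frac\tau{2\eps^2}L'(f)[g]=\frac a\eps\,\E[V(z)g],
\]
where $V$ is an odd continuous function on $[-1,1]$ that depends on the current state, and $V(z)=z+O(\eps^2a^2)$. Its primitive $U(z)=\int_1^zV$ is even, so $|U(z)|\le C(1-|z|)$. The flow is
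\[
\dot a=a\,\E[V(z)z],\qquad\dot R=a^2\E[V(z)\sigma'(Rp)p],\qquad\dot m=\frac{a^2(1-m^2)}{R^2}\int U(\sigma(Rp))\,\partial_m\varrho_m(p)\,dp.
\]
While $R\ge\frac12$ and $|m|\le\frac12$, the substitution $t=Rp$ gives
\[
\dot a\asymp a,\qquad\dot R\asymp a^2R^{-2},\qquad|\dot m|\le Ca^2R^{-3}|m|^3\le C|m|^3\dot R/R.
\]
So $R$ increases, and $R^3\le C(1+a^2)\le C\eps^{-2}$. Integrating the last inequality yields
\[
m^{-2}\ge D/C_1^2-C\log(C/\eps).
\]
If $\log(1/\eps)\le cD$ and $D\ge C$, the right side is at least $D/(2C_1^2)$. Hence $|m|\le\sqrt2\,C_1/\sqrt D$ throughout. \qed

\end{document}
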